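# Prompting Random Transformers at Minimal Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** How wide must an untrained transformer be before prompting makes it a universal approximator? Hsu and Lai proved that one softmax attention layer with Gaussian weights, given one soft prompt token per sample, regresses Hölder functions on a $d$-dimensional manifold in $\mathbb R^D$ at the minimax rate up to logarithms. Their construction needs hidden dimension at least $D+2$. We show that the true threshold is $d+3$, whatever the ambient dimension. From this width on, almost every network attains the minimax rate with no logarithmic loss, using polynomially fewer tokens than samples. At width $d+2$ the network is still universal, but even an affine target can need exponentially many tokens, and we determine the exponent. At width $d+1$ or less, no choice of weights is universal. For wide networks we also remove the growth of the token norm with the width.

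## 1 Introduction

Prompting adapts a transformer (Vaswani et al., 2017) to a task without changing its weights. In *soft prompting* (Lester et al., 2021), a list of real vectors is placed before the embedded input, and only these vectors depend on the task. This suffices for universal approximation when the weights are designed for the purpose (Wang et al., 2023; Petrov et al., 2024).

Hsu and Lai (2026) showed that the weights need not be designed at all. Their network consists of an affine embedding, one attention head of hidden dimension (*width*) $m$, and an affine decoder, all Gaussian. Let $f$ be $\alpha$-Hölder, $0<\alpha\le1$, on a $d$-dimensional manifold $X\subset\mathbb R^D$. Their main result, Theorem 6, turns $n$ noisy samples of $f$ into a prompt of length $n$ whose mean squared error and token norm are, respectively,
$$O\big(n^{-\frac{2\alpha}{2\alpha+d}}(\log n)^{1+\frac{3d}2}\big)\qquad\text{and}\qquad O\big(n^{\frac2{2\alpha+d}}/m+\sqrt m\big).$$
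Each token solves a full-rank system of $D+2$ linear equations, which sets its key, bias and value independently. This forces $m\ge D+2$. The rate escapes the ambient dimension, but the size of the network does not.

We ask what happens below that width, where three new difficulties appear. The embedding can map different points of $X$ to the same place. Tokens have no adjustable bias. Changing the value of a token also changes how much attention it receives. Our results are the following.

1. **Width $d+3$ suffices** (Theorem 4(i)). For every $m\ge d+3$, almost every network attains mean squared error $O(n^{-2\alpha/(2\alpha+d)})$. For any $\varepsilon>0$, this takes only $O(n^{d/(2\alpha+d)+\varepsilon})$ tokens, of polynomially bounded norm. In particular, fewer tokens than samples are enough, which answers a question of Hsu and Lai.

2. **Slightly wider networks have small tokens** (Theorem 4(ii)). If $m>d+2+2\alpha$, and hence whenever $m\ge d+5$, we can take $\varepsilon=0$ and token norm $O(n^{2/(2\alpha+d)}/m+1)$. The constants depend on neither $m$ nor $D$.

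3. **Width $d+2$ is exponentially worse** (Theorem 5). With $N$ tokens, Lipschitz targets can be approximated with mean squared error $(\log N)^{-1+o(1)}$. Unless $X$ lies in a $(d+1)$-dimensional affine subspace, some affine target has error $\Omega(1/\log N)$ with positive probability, however large the tokens are. For every such manifold, the threshold $d+3$ is therefore exact.

4. **Width $d+1$ is never enough** (Theorem 3). If $m\le d+1$, then for all weights, trained or random, some affine target cannot be approximated.

### 1.1 Other Related Works

**Attention as a kernel smoother.** Petrov et al. (2024) approximate functions on a sphere by using prefix tokens as centers of a von Mises–Fisher kernel. Shi and Liao (2026) use a softmax partition of unity over a net of a manifold, in a constructed transformer of embedding dimension $D+4$. Section 3.1 combines these two ideas with the logit shift of Hsu and Lai, and extends them to manifolds whose image crosses itself. Liu et al. (2026) prove that random transformers simulate other transformers through a task-dependent embedding, at widths exceeding the input dimension. Our lower bounds start from the familiar description of attention as the gradient of a log-sum-exp function (Ramsauer et al., 2021).

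**Projections and parametrizations.** A generic linear map to $\mathbb R^{2d+1}$ embeds $X$ (Sauer et al., 1991). Random projections with more rows are nearly isometric (Baraniuk and Wakin, 2009) and have been used for regression (Guhaniyogi and Dunson, 2016). For injectivity almost everywhere, $d+1$ rows suffice (Alberti et al., 2019). Barański et al. (2023) and Śpiewak (2025) study the pointwise regularity of the inverse; we need moment bounds for its pointwise Lipschitz constant. Lemma 3 draws on the smooth parametrization of semialgebraic sets (Yomdin, 1987; Gromov, 1987), particularly the dyadic subdivision around singularities in Yomdin (2008). Exact minimal widths are known in the different setting of deep networks with freely chosen weights (Park et al., 2021).

### 1.2 Summary of Notation

| Notation | Meaning |
|---|---|
| $d,\ D,\ m$ | intrinsic, ambient and hidden dimension |
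| $n,\ N$ | number of samples, prompt length |
| $\mu$ | uniform probability measure on $X$ |
| $g_P$ | output of the network under the prompt $P$ |
| $q(x),\ w$ | query vector, value direction |
| $z(x),\ \phi(x)$ | part of the query seen by the keys, and its direction |
| $\Lambda(x)$ | pointwise inverse Lipschitz constant of $\phi$ |

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The positive constants $c,C$ may change from line to line.

## 2 Preliminaries

### 2.1 Architecture

We use the network of Hsu and Lai's main theorem without modification. The input is embedded as $E(x)=U_E^Tx+b_E\in\mathbb R^m$ and appended to a prompt $P=(p_1,\dots,p_N)$. One softmax head with matrices $W_Q,W_K,W_V\in\mathbb R^{m\times m}$ is applied. The last position is then decoded with a vector $u_D$ and a bias $b_D$. Put
$$W=W_QW_K^T/\sqrt m,\qquad w=W_Vu_D,\qquad q(x)=W^TE(x).$$
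Token $p_i$ has *logit* $q(x)\cdot p_i$ and *value* $v_i=w\cdot p_i+b_D$. The input token has logit $l_0(x)=q(x)\cdot E(x)$ and value $v_0(x)=w\cdot E(x)+b_D$. The output is
$$g_P(x)=\frac{\sum_{i=1}^Ne^{q(x)\cdot p_i}v_i+e^{l_0(x)}v_0(x)}{\sum_{i=1}^Ne^{q(x)\cdot p_i}+e^{l_0(x)}}.$$
Let $g_P^0$ be the same ratio without the two terms containing $l_0$. Then $g_P(x)$ is a convex combination of $g_P^0(x)$ and $v_0(x)$.

### 2.2 Problem Setup

The weights are frozen. A prompt may depend on the weights, on $X$, and on the available information about $f$, but not on the input $x$. When $f$ is known, we study
$$\mathcal E_N(f)=\inf\Big\{\int_X(g_P-f)^2\,d\mu:\ P\text{ has between }1\text{ and }N\text{ tokens}\Big\}.$$
In regression the prompt is computed from noisy samples, so a lower bound on $\mathcal E_N(f)$ applies there too.

### 2.3 Outline of Proof Strategy

Each of the three extra dimensions has a role. The first, the direction $w$, stores values. The second is lost for lack of a bias: large keys see only the direction of the remaining query, a point of $S^{m-2}$. The third makes this sphere larger in dimension than $X$, so that the image of $X$ crosses itself only on a null set.

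If the crossings have codimension greater than $2\alpha$ in $X$, kernel smoothing on the sphere is enough. At width $d+3$ they have codimension one, and a kernel of bandwidth $h$ can confuse two sheets on a set of measure about $h$. We then use logits that locate each sheet to accuracy $h^2$, still with about $h^{-d}$ tokens. At width $d+2$ whole sheets overlap on the sphere and must be told apart by the length of the query. An entropy inequality limits this radial resolution to order $1/\log N$.

**Assumption 1 (Domain).** $X\subset\mathbb R^D$ is a compact $C^\infty$ submanifold without boundary, of dimension $d\ge1$ and reach $\tau_X$. It lies in the ball of radius $R\ge1$ about the origin.

There is then a constant $K_X$ such that
$$K_X^{-1}r^d\le\mu\{x':|x'-x|\le r\}\le K_Xr^d\qquad(x\in X,\ 0<r\le2R).\tag{2.1}$$
Hence an $h$-separated subset of $X$ has $O((r/h)^d)$ points in any ball of radius $r\ge h$. We call $(d,\tau_X,R,K_X)$ the *geometry* of $X$.

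**Assumption 2 (Function class).** $|f|\le S_f$ and $|f(x)-f(x')|\le L|x-x'|^\alpha$, where $0<\alpha\le1$.

**Assumption 3 (Samples).** The points $x_1,\dots,x_n$ are independent with law $\mu$. The labels are $f(x_j)+\zeta_j$, where the $\zeta_j$ are independent of each other and of the points, centered, and bounded by $S_{\rm noise}$.

These assumptions hold throughout, and $S=S_f+S_{\rm noise}$. The minimax mean squared error for such classes has order $n^{-2\alpha/(2\alpha+d)}$ (Stone, 1982).

## 3 Deterministic Weights

Fix weights with $w\neq0$. A *key frame* is a linear map $B:\mathbb R^k\to w^\perp$. Define
$$z(x)=B^Tq(x),\qquad t(x)=\frac{q(x)\cdot w}{|w|^2},\qquad p(\kappa,v)=B\kappa+(v-b_D)\frac w{|w|^2}.\tag{3.1}$$
The token $p(\kappa,v)$ has value $v$ and logit $\kappa\cdot z(x)+(v-b_D)t(x)$. We call $\kappa$ its *key*.

**Condition 1 (Nonvanishing query).** For some $K,\Theta\ge1$, the map $z$ is $K$-Lipschitz on $X$, and on $X$
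$$K^{-1}\le|z|\le K,\qquad |t|,|b_D|\le K,\qquad |l_0|\le\Theta,\qquad|v_0|\le\Theta^2.$$

By compactness, this holds for some $K,\Theta$ whenever $z$ has no zero on $X$. Under the condition we set
$$\phi=\frac z{|z|},\qquad\Lambda(x)=\max\Big\{1,\ \sup_{x'\in X\setminus\{x\}}\frac{|x-x'|}{|\phi(x)-\phi(x')|}\Big\}\in[1,\infty].$$

### 3.1 Prompting can Smooth on the Sphere

We first check that the coupling between values and logits costs only a constant.

**Lemma 1 (Error of a prompt built from keys).** Assume Condition 1. Take keys $\kappa_i$, centers $c_i\in X$ and values $|v_i|\le S$, and let $P=(p(\kappa_i,v_i))_i$. Let $(\pi_i(x))_i$ be the softmax of $(\kappa_i\cdot z(x))_i$. If $\max_i\kappa_i\cdot z(x)\ge2\Theta+u$, then
$$(g_P(x)-f(x))^2\le C\sum_i\pi_i(x)\big[(v_i-f(c_i))^2+|x-c_i|^{2\alpha}\big]+Ce^{-2u},$$
where $C$ depends only on $K,L,S$.

*Proof.* Each logit is within $K(S+K)$ of $\kappa_i\cdot z(x)$. The weights defining $g^0_P(x)$ are therefore at most $C\pi_i(x)$, and Jensen's inequality bounds $(g_P^0(x)-f(x))^2$ by the first term. The input token has weight at most $Ce^{-\Theta-u}$. Hence $|g_P(x)-g_P^0(x)|\le Ce^{-\Theta-u}(\Theta^2+S)\le Ce^{-u}$. ∎

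**Theorem 1 (Kernel prompts).** Assume Condition 1 and $\int\Lambda^\gamma d\mu\le K$ for some $\gamma>2\alpha$. For $0<h\le1/(2K^2)$ there are $N\le Ch^{-d}$ centers $c_i$, keys of norm $h^{-2}+4K\Theta$, and a probability vector $(\bar\pi_i)$ such that, for every $f$ and all values $|v_i|\le S$,
$$\int(g_P-f)^2d\mu\le Ch^{2\alpha}+C\sum_i\bar\pi_i\,(v_i-f(c_i))^2.\tag{3.2}$$
The constant depends only on $K,\gamma,\alpha,L,S$ and the geometry.

*Proof.* Let the centers form a maximal $h$-separated subset of $X$. Put $\lambda=h^{-2}+4K\Theta$ and $\kappa_i=\lambda\phi(c_i)$, so that
$$\kappa_i\cdot z(x)=\lambda|z(x)|\big(1-\tfrac12|\phi(x)-\phi(c_i)|^2\big).$$
The map $\phi$ is $2K^2$-Lipschitz, so the center $c_*$ nearest to $x$ has $|\phi(x)-\phi(c_*)|\le2K^2h\le1$. In particular, $\kappa_*\cdot z(x)\ge2\Theta+1/(2Kh^2)$.

Suppose $\Lambda=\Lambda(x)$ is finite. If $|x-c_i|\ge j\Lambda h$ with $j\ge4K^2$, then $|\phi(x)-\phi(c_i)|\ge jh$. Comparison with $c_*$ gives $\pi_i(x)\le e^{-3j^2/(8K)}$. At most $C(j\Lambda)^d$ centers lie within $(j+1)\Lambda h$ of $x$. Thus, for any integer $j_0\ge4K^2$,
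$$\sum_i\pi_i(x)|x-c_i|^{2\alpha}\le(\Lambda h)^{2\alpha}\Big[j_0^2+C\Lambda^d\sum_{j\ge j_0}j^{d+2}e^{-3j^2/(8K)}\Big].$$
Take $j_0=\lceil C\sqrt{1+\log\Lambda}\,\rceil$ with $C$ large. The bound becomes $C(\Lambda h)^{2\alpha}(1+\log\Lambda)\le Ch^{2\alpha}\Lambda^\gamma$. Now integrate Lemma 1, with $\bar\pi_i=\int\pi_i\,d\mu$. ∎

### 3.2 Prompting can Separate Crossing Sheets

At width $d+3$, only moments of $\Lambda$ of order less than one are available. The next construction needs no more than that.

A *selector* on a bounded set $Q\subset\mathbb R^k$ is a nonempty finite family of affine functions $(a_i)$. Its *size* is the number of functions. An index $i$ is *active* at $y\in Q$ if $a_i(y)\ge\max_ja_j(y)-1$. Indices that are never active may be deleted.

**Lemma 2 (Operations on selectors).**

(a) *Nesting.* Given a selector $(a_i)$ and, for each $i$, a selector $(a^i_j)_j$, there is a selector indexed by the pairs $(i,j)$ with the following property. If $(i,j)$ is active, then $i$ is active, and $j$ is active in the $i$th family.

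(b) *Rounding.* For an affine function $u$ and $0<h\le1$, there is a selector of size $O(1/h)$, indexed by integers, such that $|u(y)-jh|\le2h$ whenever $j$ is active at $y$ and $|u(y)|\le3$.

(c) *Smallest modulus.* For affine functions $u_1,\dots,u_M$, there is a selector of size $O(M^{k+1})$ whose indices carry labels $l$, such that an index active at $y$ has $|u_l(y)|\le\min_{l'}|u_{l'}(y)|+2$.

The new coefficients are bounded polynomially in the old coefficients, $M$ and $1/h$.

*Proof.* For (a), use $\Gamma a_i+a^i_j$ with $\Gamma=1+2\max_{i,j}\sup_Q|a^i_j|$. For (b), use $h^{-2}(u^2-(u-jh)^2)$ with $|j|\le3/h$.

For (c), start with the functions $\sum_l\sigma_lu_l$, where $\sigma$ runs over the $O(M^k)$ sign vectors that $(u_l)_l$ takes on $\mathbb R^k$. Zero is counted as positive. The maximum is $\sum_l|u_l|$, so an active $\sigma$ has $\sigma_lu_l\ge|u_l|-1$ for every $l$. Now nest the family $(-\sigma_lu_l)_l$ under $\sigma$. ∎

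A semialgebraic function has *complexity* at most $\beta$ if its graph is a Boolean combination of at most $\beta$ polynomial inequalities of degree at most $\beta$, with arbitrary coefficients. We use three standard facts (Bochnak et al., 1998):

- A fixed first-order formula applied to sets of bounded complexity defines a set of bounded complexity.
- A subset of $\mathbb R$ of bounded complexity is a union of boundedly many points and intervals.
- A semialgebraic function of one variable is $C^r$ off a finite set, for each $r$.

The next lemma linearizes such functions, even discontinuous ones, provided the argument may be moved by $h^2$.

**Lemma 3 (Linearizing semialgebraic functions).** For each $k\ge0$ there is an exponent $A_k$ with the following property. Let $g_1,\dots,g_M:[-1,1]^k\to[-\beta,\beta]$ have complexity at most $\beta$, and let $\varepsilon>0$ and $0<h\le1/4$. There is a selector on $[-1,1]^k$ of size at most $CM^{A_k}h^{-k-\varepsilon}$ whose indices $i$ carry constants $c_{il}$ and affine functions $\ell_{il}$. Whenever $i$ is active at $y$, some $\hat y\in[-1,1]^k$ satisfies
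$$|\hat y-y|\le h^2,\qquad|g_l(\hat y)-c_{il}|\le h,\qquad|g_l(\hat y)-\ell_{il}(y)|\le h^2\qquad\text{for all }l.$$
All coefficients are at most $C(M/h)^C$, and $C$ depends only on $k,\beta,\varepsilon$.

*Proof.* We use induction on $k$. The case $k=0$ is trivial, with $A_0=0$. It is enough to treat small $h$ and obtain errors $O(h)$ and $O(h^2)$ with constants independent of $M$, since we can then divide $h$ by a constant. Write $y=(y',s)$. Fix a large integer $r$ and let $\nu=h^{2/r}\le1/6$.

**Breakpoints.** By the three facts above, there are $O(M)$ functions $\sigma_a(y')\in[-1,1]$ of bounded complexity, including the constants $\pm1$, with the following property. Between consecutive points of $\Sigma(y')=\{\sigma_a(y')\}_a$, each $g_l(y',\cdot)$ is $C^{r+1}$, and its derivatives up to that order have constant sign. It follows that
$$|\partial_s^jg_l(y',s)|\le C\operatorname{dist}(s,\Sigma(y'))^{-j}\qquad(0\le j\le r).\tag{3.3}$$
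Indeed, $|\partial_s^jg_l|$ is monotone between breakpoints. Integrate it from $s$, in the direction in which it grows, over a length $\frac12\operatorname{dist}(s,\Sigma(y'))$, and apply the bound for $j-1$.

By pigeonhole, every $s\in[-1,1]$ is within $h^2$ of some $s^*\in[-1,1]$ whose distance $\Delta$ from $\Sigma(y')$ is at least $c_0h^2/M$, for a constant $c_0>0$.

**Windows.** A *window* is a triple $\omega=(a,\rho,j)$, where $\rho\in[c_0\nu h^2/(4M),1]$ is a power of two and $j$ is an integer with $|j|\le5/\nu$. Its center is $s_\omega(y')=\sigma_a(y')+j\rho$. It is *admissible* at $y'$ if its center lies in $[-1,1]$, at distance at least $\rho/\nu$ from $\Sigma(y')$.

For every $(y',s)$, some admissible window satisfies
$$|s-s_\omega(y')|\le\rho+h^2.\tag{3.4}$$
To find it, take $s^*$ as above, the breakpoint nearest to $s^*$, a width $\rho\in(\nu\Delta/4,\nu\Delta/2]$, and $j$ with $|s_\omega-s^*|\le\rho$.

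For an admissible window, (3.3) and Taylor's theorem give
$$g_l\big(y',s_\omega(y')+\rho u\big)=\sum_{p<r}b_{l\omega p}(y')\,u^p+O(h^2)\qquad(|u|\le3).\tag{3.5}$$
The coefficients $b_{l\omega p}$ are $O(1)$ and have bounded complexity. Set them to zero where $\omega$ is not admissible.

**Selection.** Apply the induction hypothesis, with $\varepsilon/2$, to the $\sigma_a$, the $b_{l\omega p}$, and the indicators of admissibility. The number of these functions is
$$M'=O\big(M^2\nu^{-1}\log(M/h)\big)=O(M^3h^{-3/r}).$$
Consider an index active at $y'$, with its point $\hat y'$. The constants attached to this index determine which windows are admissible at $\hat y'$. The index also supplies affine functions $T_\omega$ with $|T_\omega(y')-s_\omega(\hat y')|\le h^2$. For the admissible windows put
$$u_\omega(y)=\frac{s-T_\omega(y')}{\rho+2h^2}.$$
By (3.4) at $(\hat y',s)$, one of these has modulus at most $1$. Nest Lemma 2(c) to select a window with $|u_\omega(y)|\le3$. Then nest Lemma 2(b) to round $u_\omega$.

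Define $\hat y=(\hat y',\,s_\omega(\hat y')+\rho u_\omega(y))$. Its last coordinate lies in $[-1,1]$ and is within $7h^2$ of $s$. The vector $((b_{l\omega p}(\hat y'))_p,u_\omega(y))$ is within $O(h)$ of a constant vector and within $O(h^2)$ of an affine function of $y$. Both are determined by the nested index. Linearize the polynomial $(b,u)\mapsto\sum_pb_pu^p$ at that constant vector. By (3.5), this gives the required $c_{il}$ and $\ell_{il}$.

**Size.** The selector has size
$$O\big(M'^{A_{k-1}}h^{-(k-1)-\varepsilon/2}\cdot M'^{\,k+1}\cdot h^{-1}\big).$$
Take $A_k=3(A_{k-1}+k+1)$, which depends only on $k$, and then $r\ge2A_k/\varepsilon$. The coefficients remain polynomially bounded by Lemma 2. ∎

We also need to know that a typical line through a point of a hypersurface leaves it quickly.

**Lemma 4 (Polynomial patches and lines).** Let $\psi$ be a smooth map into $\mathbb R^{d+1}$, defined on a neighborhood in $X$ of a compact set $X'$. Let $\varepsilon>0$. For small $\eta$, there are $O(\eta^{-\varepsilon})$ maps $\chi_a$ from $[0,1]^d$ into that neighborhood, with Lipschitz constants $O(1)$, whose images cover $X'$. There are also polynomial maps $\Psi_a$ of degree $O(1)$ with $|\psi\circ\chi_a-\Psi_a|\le\eta$.

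Put $Z_a=\Psi_a([0,1]^d)$, and let $a(x)$ be the first patch containing $x\in X'$. For $\theta\in S^d$ define
$$V(x,\theta)=\sup\{v\ge0:\ \operatorname{dist}(\psi(x)-v'\theta,Z_{a(x)})\le3\eta\ \text{ for all }v'\in[0,v]\}.$$
Then $\int_{S^d}V(x,\theta)^\gamma d\theta\le C\eta^\gamma$ for each $0<\gamma<1$, uniformly in $x$ and $\eta$.

*Proof.* Fix $r\ge d/\varepsilon$. Cut finitely many coordinate cubes into cubes of side comparable to $c\eta^{1/r}$, and take Taylor polynomials of degree $r-1$.

The $d+1$ components of $\Psi_a$ are polynomials in $d$ variables. By a dimension count, they satisfy a nonzero polynomial relation of bounded degree. So $Z_a$ lies in an algebraic set of bounded degree and positive codimension. By Wongkew (1993), the $3\eta$-neighborhood of such a set has volume at most $C\eta v^d$ in any ball of radius $v\ge3\eta$. Polar coordinates about $\psi(x)$ now show that $\{\theta:V(x,\theta)>v\}$ has measure at most $C\eta/v$. Integrating this tail proves the claim. ∎

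**Theorem 2 (Prompts that separate sheets).** Assume Condition 1 with $k=d+2$, and $\int\Lambda^\gamma d\mu<\infty$ for every $0<\gamma<1$. Let $\varepsilon>0$. For all small $h$ there are $N\le Ch^{-d-\varepsilon}$ centers, keys of norm at most $h^{-C}$, and a probability vector $(\bar\pi_i)$ such that (3.2) holds for every $f$ and all values $|v_i|\le S$. The constants do not depend on $h$.

*Proof.* We build a selector of linear functions of $z$ whose active indices carry centers close to $x$.

**Reduction to a chart.** Rescale $B$ so that $|z|_\infty\ge2$ on $X$, and start with the selector $(\pm z_l)_{l\le d+2}$. Fix one of its indices, and let $X'$ be the compact set where it is active. There $\pm z_l\ge|z|_\infty/2\ge1$. On the set where $\pm z_l>1/2$, define
$$\psi=\frac{(z_j)_{j\ne l}}{2\sqrt{d+1}\,|z_l|}.$$
Then $|\psi|\le1$ on $X'$, and $\phi$ is a Lipschitz function of $\psi$. Multiplying an affine function of $\psi$ by $\pm z_l$ gives a linear function of $z$. Since this factor is at least $1$ on $X'$, it creates no new active index there. By nesting, it suffices to build a selector in the variable $y=\psi(x)$, $x\in X'$.

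**Selecting a sheet.** Apply Lemma 4 with $\eta=h^2$. Fix $\theta\in S^d$ and use orthonormal coordinates $y=(y',s)$ whose last axis is $\theta$. The set
$$\{s:\operatorname{dist}((y',s),Z_a)\le2\eta\}$$
is a union of $O(1)$ disjoint compact intervals. Let $s_{aj}(y')$ be the left endpoint of the $j$th one. Let $\xi_{aj}(y')$ be the lexicographically least $\xi\in[0,1]^d$ with $|\Psi_a(\xi)-(y',s_{aj}(y'))|\le2\eta$. Set both to zero if there is no $j$th interval.

These functions, and the indicators that the intervals exist, are bounded and have bounded complexity. There are $O(h^{-2\varepsilon})$ of them. Apply Lemma 3 to them on $[-1,1]^d$. An index active at $y'$ then determines:

- which intervals exist at $\hat y'$;
- affine functions $\ell_{aj}$ with $|\ell_{aj}(y')-s_{aj}(\hat y')|\le\eta$;
- points $\bar\xi_{aj}\in[0,1]^d$ within $O(h)$ of $\xi_{aj}(\hat y')$.

Nest Lemma 2(c) for the functions $(s-\ell_{aj}(y'))/\eta$ of the existing intervals. Give the label $(a,j)$ the center $\chi_a(\bar\xi_{aj})$. If no interval exists, attach the zero function and any center. The total size is $O(h^{-d-C_d\varepsilon})$, where $C_d$ depends only on $d$.

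**Accuracy.** Let $x\in X'$, $\psi(x)=(y',s)$ and $V=V(x,\theta)$, and consider an active index. The point $(\hat y',s)$ is within $2\eta$ of $Z_{a(x)}$, so $s$ belongs to one of the existing intervals. Since $|\hat y'-y'|\le\eta$, the left endpoint of that interval is within $V$ of $s$. The selected label $(a,j)$ therefore has $|s-s_{aj}(\hat y')|\le V+4\eta$.

Hence $x'=\chi_a(\xi_{aj}(\hat y'))$ satisfies $|\psi(x')-\psi(x)|\le V+8\eta$. The selected center is within $O(h)$ of $x'$, so its distance from $x$ is at most
$$\operatorname{err}(x)=Ch+\min\{2R,\ C\Lambda(x)(V+\eta)\}.$$
For $0<\gamma<1$ we have $\operatorname{err}^2\le Ch^2+C\Lambda^\gamma(V+\eta)^\gamma$. The function $\Lambda$ does not depend on $\theta$. By Lemma 4 and Fubini's theorem, we can fix $\theta$ so that $\int_{X'}\operatorname{err}^2d\mu\le Ch^{2\gamma}$.

**From selector to prompt.** Nest the selectors of all charts under $(\pm z_l)$. With the choice of $\Gamma$ in Lemma 2(a), the resulting linear functions have maximum at least $1$ at each point of $z(X)$. Let the keys be their coefficient vectors multiplied by $1/h$. Inactive indices then have $\pi_i(x)\le e^{-1/h}$, and Lemma 1 applies with $u=1/(2h)$ for small $h$. Together with Hölder's inequality, it gives (3.2) with $h^{2\alpha\gamma}$ in place of $h^{2\alpha}$.

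Finally, replace $h$ by $h^{1/\gamma}$. The size becomes $O(h^{-(d+C_d\varepsilon)/\gamma})$. This proves the theorem, because $\varepsilon>0$ and $\gamma<1$ are arbitrary. ∎

### 3.3 Obstructions at Small Width

In this subsection $z(x)$ is the orthogonal projection of $q(x)$ onto $w^\perp$, so that $q=z+tw$. Prompts are arbitrary, with no bound on their norms.

**Lemma 5 (Entropy inequality).** If $z(x')=\rho z(x)$ with $\rho\ge1$, then every prompt of length at most $N$ satisfies
$$\big(t(x')-\rho t(x)\big)\big(g_P^0(x)-g_P^0(x')\big)\le(\rho-1)\log N.$$

*Proof.* Write $q=q(x)$ and $q'=q(x')$. Let $\bar p,\bar p'$ be the gradients at these points of the convex function $F(q)=\log\sum_ie^{q\cdot p_i}$. Then $g_P^0(x)=w\cdot\bar p+b_D$, and likewise at $x'$. By convexity,
$$0\le(q'-q)\cdot(\bar p'-\bar p)=(\rho-1)\,q\cdot(\bar p'-\bar p)+\big(t(x')-\rho t(x)\big)\big(g^0_P(x')-g_P^0(x)\big).$$
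Since $\bar p'$ is an average of the tokens, $q\cdot\bar p'\le F(q)$. The difference $F(q)-q\cdot\bar p$ is the entropy of the softmax distribution, which is at most $\log N$. Hence $q\cdot(\bar p'-\bar p)\le\log N$. ∎

For $m=d+2$, call a pair of distinct points $x_1,x_2\in X$ a *clean crossing* if $z(x_1)=z(x_2)$, $t(x_1)\ne t(x_2)$, and the spaces $H_j=dz(T_{x_j}X)$ are distinct hyperplanes of $w^\perp$, neither containing $z(x_1)$.

**Theorem 3 (Lower bounds for narrow networks).**

(a) If $m\le d+1$, then for any weights there are an affine $f$ and $c>0$ with $\mathcal E_N(f)\ge c$ for all $N$.

(b) If $m=d+2$ and there is a clean crossing, then there are an affine $f$ and $c>0$ with $\mathcal E_N(f)\ge c/\log(N+1)$ for all $N$.

In both cases $f$ can be taken with rational coefficients.

*Proof.* If $w=0$ the output is constant, so assume $w\ne0$. In each case we find small neighborhoods $U_1,U_2$ of two distinct points and a bi-Lipschitz diffeomorphism $x\mapsto x'$ from $U_1$ to $U_2$.

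Let $\Theta_0=\max_X|v_0|$. Choose a rational affine $f$ with $f\ge\Theta_0+2$ on $U_1$ and $f\le-\Theta_0-2$ on $U_2$. If $|g_P-f|\le1$ at both $x$ and $x'$, then $g_P^0(x)\ge1$ and $g_P^0(x')\le-1$, because $g_P$ lies between $g_P^0$ and $v_0$. Consequently
$$\int(g_P-f)^2d\mu\ge c\,\mu\{x\in U_1:\ g_P^0(x)-g_P^0(x')\le1\}.\tag{3.6}$$

**(a)** We arrange that $z(x')=z(x)$. If the maximal rank of $dz$ on $X$ is less than $d$, use the constant rank theorem and translate along the fibers in a chart. Otherwise $m=d+1$ and $z(X)\subset\mathbb R^d$ has interior, so it contains a regular value by Sard's theorem. The map $z$ is not onto, so its degree mod 2 is zero. The regular value thus has at least two preimages, and the local inverses give the correspondence.

After exchanging $U_1$ and $U_2$ if necessary, $t(x')\ge t(x)$ on a set of positive measure. On this set $g_P^0(x)\le g_P^0(x')$. This follows from Lemma 5 with $\rho=1$ when $t(x')>t(x)$, and from $q(x')=q(x)$ otherwise. Now apply (3.6).

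**(b)** Label the crossing so that $2a=t(x_2)-t(x_1)>0$. Since $z(x_j)\notin H_j$, the two sheets of $z(X)$ are locally radial graphs $r_j(\theta)\theta$ over a neighborhood of $\theta_0=\phi(x_1)$ in $S^d$. Match the points $x,x'$ lying over the same $\theta$. Then $z(x')=\rho(\theta)z(x)$, where $\rho=r_2/r_1$.

We have $\rho(\theta_0)=1$, and $d\rho(\theta_0)\ne0$ because $H_1\ne H_2$. Shrink the neighborhood so that $t(x')-\rho t(x)\ge a$ on it. The strip
$$1\le\rho\le1+a/\log(N+1)$$
has measure at least $c/\log(N+1)$. On this strip Lemma 5 gives $g_P^0(x)-g_P^0(x')\le1$, and (3.6) finishes the proof. ∎

## 4 Random Transformers

**Assumption 4 (Random weights).** All entries of $U_E,b_E,W_Q,W_K,W_V,u_D,b_D$ are independent standard Gaussians.

This is the normalization behind Hsu and Lai's norm bounds, and we assume it throughout the section. Other fixed positive variances for the seven blocks change only the constants.

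### 4.1 Random Key Frames

We begin with a standard chaining estimate, in a form that is uniform in the size of the matrix.

**Lemma 6 (Gaussian images of small sets).** Let $T$ be a set of vectors of norm at most $K$ that has an $\eta$-net of size at most $K\eta^{-a}$ for every $0<\eta\le1$. Let $A$ have $k$ rows and independent $\mathcal N(0,1/k)$ entries.

(a) $\mathbb E\sup_{u\in T}|Au|\le C(K,a)$.

(b) If also $|u|\ge1/K$ on $T$ and $0<\gamma<k-a$, then $\mathbb E(\inf_{u\in T}|Au|)^{-\gamma}\le C(K,a,\gamma)$.

*Proof.* For a unit vector $v$, the usual chi-square bounds give $\mathbb P(|Av|>1+y)\le e^{-y^2/2}$ and $\mathbb P(|Av|\le y)\le(\sqrt e\,y)^k$.

Take $2^{-j}$-nets $T_j\subset T$ of size $O(2^{ja})$, and set $T_{-1}=\{0\}$. Let $Y$ be the supremum of $|Av|/((j+1)|v|)$ over $j\ge0$ and nonzero $v\in T_j-T_{j-1}$. A union bound gives $\mathbb P(Y>y)\le Ce^{-cy^2}$. If $u_j\in T_j$ is nearest to $u\in T$, telescoping gives
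$$|Au|\le CY,\qquad|A(u-u_j)|\le CY(j+1)2^{-j}.$$
The first inequality proves (a).

For (b), let $k_0=\lfloor a+\gamma\rfloor+1\le k$ and $j\ge1$. If $\inf_T|Au|<2^{-j}$ and $Y\le j$, then some $v\in T_j$ has $|Av|\le Cj^22^{-j}$. Therefore
$$\mathbb P\big(\inf_T|Au|<2^{-j}\big)\le Ce^{-cj^2}+C2^{ja}(j^22^{-j})^{k_0}.$$
This is summable against $2^{j\gamma}$. ∎

**Lemma 7 (Secant directions).** Let $\mathcal S_x=\{(x'-x)/|x'-x|:x'\in X\setminus\{x\}\}$ and $\mathcal S=\bigcup_x\mathcal S_x$. For $0<\eta\le1$ these sets have $\eta$-nets of sizes $O(\eta^{-d}\log(2/\eta))$ and $O(\eta^{-4d})$ respectively. The constants depend only on the geometry.

*Proof.* We may assume $\eta$ is small, and it suffices to cover at radius $O(\eta)$. By Federer (1959, Theorem 4.18), $\operatorname{dist}(x'-x,T_xX)\le|x'-x|^2/(2\tau_X)$. So secants from $x$ shorter than $\eta$ have directions within $O(\eta)$ of the unit sphere of $T_xX$. For each dyadic $r\ge\eta/2$, an $\eta r$-net of $\{x':r\le|x'-x|\le2r\}$ has $O(\eta^{-d})$ points and handles the secants of those lengths. This proves the first bound.

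For the second, secants of length at least $\eta/2$ are handled by pairs from an $\eta^2$-net of $X$. A shorter secant has direction within $O(\eta)$ of a unit tangent vector. Unit speed geodesics have acceleration at most $1/\tau_X$ (Niyogi et al., 2008). Following one for time $\eta$ shows that this tangent vector is within $O(\eta)$ of the direction of a secant of length at least $\eta/2$. ∎

**Lemma 8 (Random weights admit a good key frame).** Suppose $d+1\le k\le m-1$ and $k\le\max(m/2,d+4)$. There is a random key frame for which $z(x)=A\tilde x$, where $\tilde x=(x,1)$ and $A$ has $k$ rows and independent $\mathcal N(0,1/k)$ entries. For each $\delta>0$, with probability at least $1-\delta$, Condition 1 holds and
$$K=O(1),\qquad\Theta=O(m),\qquad\|B\|=O(1/\sqrt{km}),\qquad|w|^{-1}=O(1/m).$$
If $0<\gamma<k-1-d$, we may also require $\int\Lambda^\gamma d\mu\le K$. The constants depend only on $\delta$, $\gamma$ and the geometry.

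*Proof.* We use a fixed number of estimates, each allowed to fail with a small fraction of the probability $\delta$.

**The frame.** The singular values of an $m\times k$ standard Gaussian matrix lie within $\sqrt k+y$ of $\sqrt m$ with probability at least $1-2e^{-y^2/2}$ (Davidson and Szarek, 2001). For large $m$ we have $k\le m/2$, so the least singular value is at least $c\sqrt m$. For the finitely many other pairs $(m,k)$, the same holds with a smaller $c$, since the matrix has full rank almost surely. Similarly $\|W_Q\|,\|W_K\|,\|W\|=O(\sqrt m)$ and $cm\le|w|\le Cm$.

Choose a $k$-dimensional subspace $\mathcal V\subset w^\perp$ as a function of $w$ alone. Apply the singular value bound to $W_K^T$ on $\mathcal V$, and then to $W_Q$ on the image. This shows that $W|_{\mathcal V}$ has least singular value at least $c\sqrt m$. Choose an isometry $O:\mathbb R^k\to W\mathcal V$ as a function of $(W,w)$, and put
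$$B=k^{-1/2}(W|_{\mathcal V})^{-1}O.$$
Then $z(x)=k^{-1/2}O^TE(x)$. This has the stated law because the embedding is independent of $O$.

**Condition 1.** Apply Lemma 6 and Markov's inequality to $\{\tilde x:x\in X\}$ and to $\mathcal S\times\{0\}$. This gives the two-sided bound and the Lipschitz bound for $z$. It also shows that $E$ has size and Lipschitz constant $O(\sqrt m)$ on $X$. Hence $|t|\le|E|\,\|W\|/|w|=O(1)$, and $|v_0|=O(m^{3/2})$ since $b_D=O(1)$.

For the logit of the input token, write
$$l_0(x)=m\,\langle W_K,G(x)\rangle,\qquad G(x)=m^{-3/2}E(x)\,(W_Q^TE(x))^T.$$
The map $G$ is independent of $W_K$, and has size and Lipschitz constant $O(1)$ in Frobenius norm. Lemma 6(a), with $W_K$ viewed as a single row, gives $\sup_X|l_0|=O(m)$.

**The moment of $\Lambda$.** Fix $x$. Let $\Pi$ be the projection onto $z(x)^\perp$ and $\Pi'$ the projection onto $\tilde x^\perp$. Since $\Pi A\tilde x=0$,
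$$|\phi(x)-\phi(x')|\ge|\Pi\phi(x')|=\frac{|\Pi A\Pi'(\tilde x'-\tilde x)|}{|z(x')|}.$$
Thus $\Lambda(x)\le1+\sup_X|z|/I(x)$, where $I(x)$ is the infimum of $|\Pi Au|$ over $u\in\Pi'(\mathcal S_x\times\{0\})$. These vectors $u$ have norms between $(1+R^2)^{-1/2}$ and $1$.

Given $z(x)$, the restriction of $\Pi A$ to $\tilde x^\perp$ is a Gaussian matrix with $k-1$ rows and entry variance $1/k$. Lemmas 6(b) and 7, with $a$ slightly above $d$, give $\mathbb E\,I(x)^{-\gamma}\le C$ uniformly in $x$. Fubini's theorem and Markov's inequality finish the proof. ∎

### 4.2 Universal Approximation

We can now prove the main result.

**Theorem 4 (Universal approximation at intrinsic width).** Let $m\ge d+3$, with $D$ arbitrary.

(i) For almost every draw of the weights and every $\varepsilon>0$, there is a constant $C$ with the following property. For each $n$ there is a map from samples to prompts such that, for all $f$ satisfying Assumption 2,
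$$\mathbb E\int(g_P-f)^2d\mu\le Cn^{-\frac{2\alpha}{2\alpha+d}},\qquad N\le Cn^{\frac d{2\alpha+d}+\varepsilon},\qquad\max_i|p_i|\le Cn^C.$$

(ii) Suppose $m>d+2+2\alpha$, and let $\delta>0$. With probability at least $1-\delta$ over the weights, for every $n$ the map can be chosen so that
$$\mathbb E\int(g_P-f)^2d\mu\le Cn^{-\frac{2\alpha}{2\alpha+d}},\qquad N\le Cn^{\frac d{2\alpha+d}},\qquad\max_i|p_i|\le C\Big(\frac{n^{\frac2{2\alpha+d}}}m+1\Big).$$
Here $C$ depends only on $\delta,\alpha,L,S$ and the geometry.

The expectations are over the samples. The length and norm bounds hold for every realization of the samples.

*Proof.* For (i), use Lemma 8 with $k=d+2$, letting $\delta\to0$ and $\gamma\to1$ along sequences. The hypotheses of Theorem 2 then hold almost surely.

For (ii), take $k=\min\{m-1,\max(\lfloor m/2\rfloor,d+4)\}$. Then $k\ge m/3$ and $k-1-d\ge\lfloor2\alpha\rfloor+1$. Fix $\gamma$ strictly between $2\alpha$ and $\lfloor2\alpha\rfloor+1$. Lemma 8 gives the hypotheses of Theorem 1 with probability at least $1-\delta$.

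In either case take the centers and keys for $h=h_0n^{-1/(2\alpha+d)}$, where $h_0$ is a small constant. They do not depend on the samples. Let $n_i$ be the number of sample points within $h$ of $c_i$. Let $v_i$ be the average of their labels, or $0$ if $n_i=0$. Then $|v_i|\le S$. Conditioning on the sample points gives
$$\mathbb E(v_i-f(c_i))^2\le L^2h^{2\alpha}+2S^2\,\mathbb E\frac1{1+n_i}\le L^2h^{2\alpha}+\frac{2S^2K_X}{nh^d}\le Ch^{2\alpha}.$$
The middle step uses (2.1) and the binomial bound $\mathbb E(1+\mathrm{Bin}(n,p))^{-1}\le1/(np)$. The error bound now follows from (3.2), and the lengths are those of Theorems 1 and 2.

By (3.1), $|p_i|\le\|B\||\kappa_i|+(S+K)/|w|$. This is polynomial in $n$ in case (i), and it is $O((h^{-2}+m)/m)$ in case (ii). ∎

**Remark 1.** Taking $v_i=f(c_i)$ gives $\mathcal E_N(f)=O(N^{-2\alpha/d+\varepsilon})$ for $m\ge d+3$, with $\varepsilon=0$ in case (ii). One can also obtain exactly $n$ tokens for large $n$, as in Hsu and Lai's statement. Repeat each token $\lfloor n/N\rfloor$ or $\lceil n/N\rceil$ times, which changes its total weight in Lemma 1 by at most a factor of two.

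**Remark 2.** The term $\sqrt m$ in Hsu and Lai's norm bound comes from estimating $l_0$ by operator norms, which gives $O(m^{3/2})$. Lemma 8 uses cancellation to get $O(m)$. Their construction retains two advantages: it does not use knowledge of $X$, and the constant in its error bound does not depend on the weights.

### 4.3 Sharpness of the Width

Theorem 3(a) settles $m\le d+1$, so only $m=d+2$ remains. In the next lemma, $z$ and $t$ are as in Section 3.3.

**Lemma 9 (Crossings of a random network).** Let $m=d+2$. Almost surely, either $z$ is injective on $X$ or there is a clean crossing. If $X$ lies in no affine subspace of dimension $d+1$, a clean crossing exists with positive probability.

*Proof.* Condition on an invertible $W$ and a nonzero $w$. Then $(z,t)$ has a positive density on the space $\mathcal A$ of affine maps $\mathbb R^D\to\mathbb R^{d+1}\times\mathbb R$. Let
$$\mathcal I=\{(z,t,x_1,x_2)\in\mathcal A\times X^2:\ x_1\ne x_2,\ z(x_1)=z(x_2)\}.$$
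This is a vector bundle over the pairs of distinct points. Its projection to $\mathcal A$ is a submersion exactly on the open set $\mathcal I^\circ$ where $H_1+H_2=\mathbb R^{d+1}$. By Sard's theorem, the fiber over almost every $(z,t)$ lies in $\mathcal I^\circ$.

**Almost every point of $\mathcal I^\circ$ is clean.** First suppose $x_1-x_2$ lies in neither tangent space. Over this pair, each of the conditions $t(x_1)=t(x_2)$ and $H_j+\mathbb Rz(x_j)\ne\mathbb R^{d+1}$ defines a proper algebraic subset. Outside these subsets, a point of $\mathcal I^\circ$ is clean.

For the other pairs, fix $x_1$ and consider the component of $x_2-x_1$ normal to $T_{x_1}X$. It is a smooth function of $x_2$, so its differential vanishes at almost every point of its zero set. At such points $T_{x_2}X=T_{x_1}X$, so no point of $\mathcal I^\circ$ lies over the pair. The same holds with $x_1$ and $x_2$ exchanged.

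The points that are not clean thus form a null subset of $\mathcal I^\circ$. By Fubini's theorem in submersion charts, for almost every $(z,t)$, almost every point of its fiber is clean. This proves the first claim.

**Positive probability.** Submersions are open, so it suffices to show that $\mathcal I^\circ$ is nonempty. Let $\hat T_x\subset\mathbb R^{D+1}$ be the $(d+1)$-dimensional span of $\tilde x$ and $T_xX\times\{0\}$. Suppose some pair has $\dim(\hat T_{x_1}+\hat T_{x_2})\ge d+3$. Then some linear map kills $x_1-x_2$ and sends $T_{x_1}X+T_{x_2}X$ onto $\mathbb R^{d+1}$, as required.

Otherwise, any two distinct spaces $\hat T_x$ meet in dimension $d$. Pick two, with sum $F$ and intersection $F_0$. Any $\hat T_x\not\subset F$ meets $F$ exactly in $F_0$. Such a space exists by the hypothesis on $X$. Any $\hat T_x\subset F$ meets that space in dimension $d$, and so also contains $F_0$.

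All the $\hat T_x$ therefore share a nonzero vector, which we may take to be $(p,1)$ or $(p,0)$. In the first case $p-x\in T_xX$ for all $x$, which fails at a point farthest from $p$. In the second case $p\in T_xX$ for all $x$, which fails where $p\cdot x$ is maximal. This contradiction completes the proof. ∎

**Theorem 5 (Logarithmic rate at width $d+2$).** Let $m=d+2$.

(a) Suppose $X$ lies in no affine subspace of dimension $d+1$. Then there is a fixed affine $f$ such that, with positive probability, $\mathcal E_N(f)=\Omega(1/\log N)$. If $X$ has no topological embedding in $\mathbb R^{d+1}$, then almost surely some affine $f$ satisfies this bound.

(b) Almost surely, $\mathcal E_N(f)=O((\log N)^{-\gamma})$ for every $f$ satisfying Assumption 2 and every $0<\gamma<\min(1,2\alpha)$.

*Proof.* **(a)** Combine Lemma 9 with Theorem 3(b). There are only countably many rational affine functions, so one of them works with positive probability. If $X$ does not embed in $\mathbb R^{d+1}$, then $z$ is never injective, and a clean crossing exists almost surely.

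**(b)** We use repeated tokens to supply the missing biases. Take the frame of Lemma 8 with $k=d+1$, and write $z(x)=A_0x+a_0$. Condition 1 holds almost surely. Fix $\gamma<\gamma'<\min(1,2\alpha)$ and $0<\varepsilon<1/2$.

Let $\Lambda_0(x)=\sup_{x'\ne x}|x-x'|/|A_0(x-x')|$. By Lemmas 6 and 7, $\int\Lambda_0^{\gamma'}d\mu<\infty$ almost surely. Given $A_0$, apply Lemma 4 to $x\mapsto A_0x$ on $X$. Translate the sets $Z_a$ by $a_0$, so that they approximate $z(X)$. The function $V$ is unchanged.

Put $V_\eta(x)=V(x,\phi(x))$. Given $A_0$, the direction $\phi(x)$ has a density on $S^d$ bounded uniformly in $x$, because $a_0$ is Gaussian. The integral below therefore has conditional expectation $O(\eta^{\gamma'})$. By Markov's inequality and the Borel–Cantelli lemma, almost surely
$$\int\big(\Lambda_0\,(V_\eta+\eta)\big)^{\gamma'}d\mu\le C\eta^{\gamma'-\varepsilon}\qquad\text{for all small dyadic }\eta.\tag{4.1}$$

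**The prompt.** Let $\theta$ run over an $\eta^2$-net of $S^d$ of size $O(\eta^{-2d})$. Each set $\{r\ge0:\operatorname{dist}(r\theta,Z_a)\le2\eta\}$ is a union of $O(1)$ compact intervals. List all their left endpoints, over all $a$, as $r_1\le\dots\le r_J$, where $J=O(\eta^{-\varepsilon})$. Choose centers $c_{\theta j}$ with $|z(c_{\theta j})-r_j\theta|\le3\eta$.

Put $\lambda=\eta^{-7}$, $b=\eta^{-1-\varepsilon}$ and $\rho_l=(r_l+r_{l+1})/2$. For each pair $(\theta,j)$, the prompt contains
$$\Big\lceil\exp\Big(b\sum_{l=j}^{J-1}\rho_l\Big)\Big\rceil\quad\text{copies of}\quad p\big((\lambda+bj)\theta,\ f(c_{\theta j})\big).$$
Its length is at most $\exp(C\eta^{-1-2\varepsilon})$.

**The weights.** Fix $x$ and write $u=\theta\cdot z(x)$. Up to a factor of two, the total weight of the pair $(\theta,j)$ in Lemma 1 is proportional to $e^{\lambda u+F_j}$, where
$$F_j=b\Big(ju+\sum_{l=j}^{J-1}\rho_l\Big)=O(\eta^{-2}).$$

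Suppose first that $|\theta-\phi(x)|\le2\eta^2$. For $0\le r\le u$, the point $r\theta$ is within $O(\eta^2)\le\eta$ of $z(x)-(u-r)\phi(x)$. So $u$ lies in one of the intervals of the patch $a(x)$, and the left endpoint of that interval is within $V_\eta(x)$ of $u$. In particular $J\ge1$.

Choose $j_*$ with $\rho_{j_*-1}\le u\le\rho_{j_*}$, where $\rho_0=-\infty$ and $\rho_J=\infty$. Then $r_{j_*}$ is an endpoint nearest to $u$. Summing the increments $F_{l+1}-F_l=b(u-\rho_l)$, which have one sign on each side of $j_*$, gives
$$F_j-F_{j_*}\le-\tfrac b2\big(|u-r_j|-|u-r_{j_*}|\big).$$
Pairs with $|u-r_j|>V_\eta(x)+\eta$ therefore have weight at most $2\exp(-\eta^{-\varepsilon}/2)$.

If instead $|\theta-\phi(x)|>2\eta^2$, comparison with the nearest net point bounds the weight by $\exp(-c\eta^{-3})$. There are only polynomially many pairs $(\theta,j)$, so these two kinds of pairs have total weight $O(\eta)$.

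**The error.** Every remaining pair has $|z(c_{\theta j})-z(x)|\le V_\eta(x)+5\eta$. Its center thus satisfies $|c_{\theta j}-x|\le\min\{2R,\Lambda_0(x)(V_\eta(x)+5\eta)\}$. Since $\gamma'<2\alpha$, Lemma 1 and (4.1) bound the mean squared error by $C\eta^{\gamma'-\varepsilon}$. Given $N$, the length bound allows a dyadic $\eta$ of order $(\log N)^{-1/(1+2\varepsilon)}$. Choosing $\varepsilon$ so that $(\gamma'-\varepsilon)/(1+2\varepsilon)\ge\gamma$ proves (b). ∎

**Remark 3.** For a Klein bottle in any $\mathbb R^D$, all three regimes occur almost surely. Width $3$ is not universal. Width $4$ is universal, but some affine target requires $\exp(\epsilon^{-1+o(1)})$ tokens for mean squared error $\epsilon$. Width $5$ needs at most $\epsilon^{-1-o(1)}$ tokens for every Lipschitz target.

## 5 Conclusion

The width that a prompted random attention layer needs is set by the intrinsic dimension of the data. Width $d+3$ gives the minimax regression rate with a prompt much shorter than the sample. One dimension less can make prompts exponentially long, and two dimensions less destroys universality for all weights.

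**Future work.** At widths $d+3\le m\le d+2+2\alpha$, our length bound loses a factor $n^\varepsilon$, and we have not optimized the exponent in the token norm. We do not know whether the bounds of Theorem 4(ii) hold there. For hypersurfaces of $\mathbb R^{d+1}$ at width $d+2$, we prove universality but do not determine the best rate. It would also be interesting to know whether more heads or layers remove the exponential cost at width $d+2$.
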